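# Hodge–Riemann relations for the probability content of a simple polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We regard the probability content of a bounded simple polytope as a function of the positions of its facets, and study the symmetric matrices formed by its higher derivatives. Under a nondegenerate normal distribution, these matrices satisfy the Hodge–Riemann relations on the face ring in every degree. More generally, if a smooth density satisfies the relations up to degree $k$ at each point, then so does its integral over every simple polytope. Under polynomial growth conditions, so do its marginals. The case $k=1$ is a strict form of Prékopa's theorem. For such densities we also prove that the corner entry of the inverse matrix is monotone under inclusion of simple polytopes, whatever their combinatorial types. For the standard normal distribution, this gives convergent upper and lower bounds for the content in terms of integrals over proper faces, provided that the origin is not on the boundary.

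**Keywords:** Hodge–Riemann Relations, Prékopa's Theorem, Total Positivity, Face Ring

## 1 Introduction

The probability content of a polyhedron is the integral of a probability density over it. For a polyhedron $\{x:\langle a_j,x\rangle+b_j\ge0\}$ with fixed normals, it is a function $\varphi(b)$. Koyama studied this function for the normal density and polyhedra in general position, in order to evaluate it by the holonomic gradient method. He gave its Pfaffian equations in [7], and showed in [8] that its squarefree derivatives are integrals over faces. Derivatives indexed by facets with no common point vanish, so the face ring $A$ of the polyhedron acts on $\varphi$.

This action defines a symmetric form $B(p,q)=(pq\bullet\varphi)(b)$ on $A$. We ask whether $B$ is nondegenerate on the elements of degree at most $k$, and what its signature is.

Three known results are close to this question. For $k=1$ the answer is log-concavity, which goes back to Prékopa [12]; see [3] and [6] for refinements. In one variable, the signs of Hankel determinants of derivatives are the subject of total positivity [5]. For Lebesgue measure, the volume of a simple polytope satisfies the hard Lefschetz theorem and the Hodge–Riemann relations, by work of Stanley [13], McMullen [11] and Timorin [15].

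Later work treats Lorentzian polynomials in degree one [2] and translation-invariant valuations in all degrees [1]. Macias Marques, McDaniel and Seceleanu [10] connect the Hodge–Riemann relations for binary forms with totally positive Toeplitz matrices. These theories rely on homogeneity, which a probability content lacks. We have found no relations of degree two or more for weighted volumes of polytopes in the literature.

In this paper we answer the question for bounded simple polytopes. For the normal density, $B$ is nondegenerate for every $k$, and degree $k$ contributes only eigenvalues of sign $(-1)^k$. In fact, this sign pattern passes from any smooth density to its integral over a simple polytope (Theorem 5). It also passes to marginals and convolutions under growth conditions (Theorem 7). Thus Prékopa's theorem is the first member of a sequence indexed by $k$. Log-concavity of the density is not enough for $k=2$.

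We then consider the corner entry $K_k(P)$ of the inverse matrix. The size of the matrix depends on the combinatorial type of $P$. Nevertheless, for the same densities, $(-1)^kK_k(P)$ does not increase when the simple polytope $P$ grows (Theorem 10). For the standard normal density, it follows that the integrals over proper faces give convergent two-sided bounds for the content when the origin is not on the boundary (Theorem 12).

Our proof of Theorem 5 uses the theorem of McMullen and Timorin. We also borrow two ideas from [11]: nondegeneracy is deduced from positivity on the facets, and polytopes are connected by flips. Homogeneity is replaced by a crossing argument of Sturm type.

Section 2 collects the known results that we need. Section 3 defines the Hodge–Riemann relations for functions and gives examples. Sections 4 and 5 treat integrals over polytopes and marginals, respectively. Section 6 proves the monotonicity theorem, and Section 7 applies it to the normal distribution.

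## 2 Summary of Previous Work

Polytopes are always bounded and convex. Let
$$
P=P(b)=\{x\in\mathbf R^d: f_j(x):=\langle a_j,x\rangle+b_j\ge0,\ 1\le j\le n\}
$$
be a simple $d$-dimensional polytope with $n$ facets. For $J\subset[n]$, put $F_J=P\cap\{f_j=0,\ j\in J\}$, and let $\mathcal F=\{J:F_J\ne\emptyset\}$. The vectors $b$ that give the same normal fan form an open convex set.

Let $w$ be a smooth function on an open convex set $U\supset P$, and put
$$
\varphi(b)=\int_{P(b)}w(x)\,dx,\qquad \partial_j=\partial/\partial b_j,\qquad \partial^J=\prod_{j\in J}\partial_j,\qquad g^J=\partial^J\bullet\varphi .
$$
Triangulating $P$, we see that $\varphi$ is locally smooth in $b$ and the normals jointly. Let $\alpha_J$ be the Gram matrix of $(a_j)_{j\in J}$, and let $\mu$ be the volume element of $F_J$. Then
$$
g^J=\frac1{\sqrt{\det\alpha_J}}\int_{F_J}w\,d\mu\quad(J\in\mathcal F),\qquad g^J=0\quad(J\notin\mathcal F).\tag{1}
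$$
For the normal density this is proved in [7, 8]. It holds for any smooth $w$, because moving $b_j$ with $j\notin J$ changes $F_J$ by a layer over $F_{J\cup\{j\}}$ of thickness $(\det\alpha_J/\det\alpha_{J\cup\{j\}})^{1/2}\,db_j$.

For the standard normal density, the Pfaffian equations of [7] express every derivative of $g^J$ as a linear combination of the $g^I$ with $I\supset J$. The coefficients are explicit polynomials in $b$.

By (1), for $J\in\mathcal F$ the graded ring
$$
A^J=\mathbf R[\partial_1,\dots,\partial_n]/(\partial^I: I\cup J\notin\mathcal F)
$$
acts on $g^J$. The ring $A=A^\emptyset$ is the face ring, or Stanley–Reisner ring. If $h_F(z)$ denotes the $h$-polynomial of a simple polytope $F$, then [14, Chapter II]
$$
\sum_i\dim A^J_i\,z^i=\frac{h_{F_J}(z)}{(1-z)^d}.\tag{2}
$$

We use the following theorem; see also [16, Section 3].

**Theorem 1** (McMullen [11], Timorin [15]). *Let $F$ be a simple $m$-dimensional polytope with support numbers $\beta_j$ and volume polynomial $V$. Let $D$ be the ring of constant-coefficient operators modulo the annihilator of $V$, and put $\omega=\sum_j\beta_j\partial_j$. Then $D$ has Hilbert series $h_F(z)$, and*
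$$
D=\bigoplus_{i\le m/2}\ \bigoplus_{a=0}^{m-2i}\omega^aD_i^0,\qquad D_i^0=\{p\in D_i:\omega^{m-2i+1}p=0\}.
$$
*Moreover, $(-1)^i\omega^{m-2i}p^2\bullet V>0$ for every nonzero $p\in D_i^0$.*

## 3 Hodge–Riemann Relations for Functions

Let $E=\bigoplus_{i\ge0}E_i$ be a graded real vector space with finite-dimensional pieces, and let $B$ be a symmetric form on $E$. We call $p\in E_{\le i}$ *$i$-primitive* if $B(p,E_{\le i-1})=0$. We say that $B$ satisfies $\mathrm{HR}_k$ if
$$
(-1)^iB(p,p)>0\quad\text{for every nonzero $i$-primitive $p$}\qquad(0\le i\le k).
$$
For a smooth function $g$ and a point $x$, put $B_g(p,q)=(pq\bullet g)(x)$ on the ring of constant-coefficient operators. We say that $g$ satisfies $\mathrm{HR}_k$ at $x$ if $B_g$ does.

A basis of $E_{\le k}$ is *adapted* if, for each $i\le k$, its members of degree at most $i$ span $E_{\le i}$.

**Lemma 2.**

1. *The form $B$ satisfies $\mathrm{HR}_k$ if and only if $E_{\le k}$ has an adapted orthogonal basis with $B(e,e)=(-1)^{\deg e}$. This is an open condition. It implies that $B$ is nondegenerate on $E_{\le i}$ for $i\le k$.*
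2. *The property $\mathrm{HR}_k$ is preserved by tensor products.*
3. *For functions, it is preserved by invertible affine changes of variables and by multiplication by the exponential of an affine function.*

*Proof.* An element of the radical of $B$ on $E_{\le i}$ is $i$-primitive and isotropic, so $\mathrm{HR}_k$ forces it to vanish. Hence $E_{\le k}$ is the orthogonal sum of the primitive spaces, and we choose an orthonormal basis of each, up to sign. Conversely, given such a basis, its members of degree $i$ span the $i$-primitive space. Openness follows because the successive Schur complements are continuous.

For part 2, take products of basis elements. The operations in part 3 change the operators by an automorphism preserving the degree filtration, and change the form by a positive factor. ∎

**Example 1.** Let $g>0$, $u=\log g$ and $H=-\nabla^2u$. The operators $\partial_j-u_j$ are $1$-primitive, with Gram matrix $-gH$. Hence $\mathrm{HR}_1$ means that $H$ is positive definite. Orthogonalizing $\sum C_{ij}\partial_i\partial_j$, we find that $\mathrm{HR}_2$ adds the condition
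$$
\sum_{i,j,l,m}u_{ijlm}C_{ij}C_{lm}+2\operatorname{tr}(CHCH)+v^\top H^{-1}v>0,\qquad v_l=\sum_{i,j}u_{ijl}C_{ij},\tag{3}
$$
for all symmetric $C\neq0$. The log-concave function $\exp(-x^2/2-x^4)$ violates (3) at the origin.

**Example 2.** Let $Z$ be a standard normal variable with density $\phi$, and put $\chi_k(y)=\mathbf E(y+Z)^k$. We have $(p\bullet\phi)(x)=\phi(x)\,\mathbf E\,p(-x+\sqrt{-1}Z)$. The orthogonality of the Hermite polynomials therefore gives
$$
B_\phi\bigl(\chi_k(\partial+x),\chi_l(\partial+x)\bigr)=(-1)^kk!\,\phi(x)\,\delta_{kl}.\tag{4}
$$
Here $x$ is the fixed point of evaluation. By Lemma 2, every nondegenerate multivariate normal density satisfies $\mathrm{HR}_k$ for all $k$.

**Example 3.** In one variable, $\mathrm{HR}_k$ says that $\det(g^{(i+j)})_{0\le i,j\le l}$ has sign $(-1)^{l(l+1)/2}$ for $l\le k$. This is the differential condition for total positivity of order $k+1$ of the kernel $g(x-y)$ [5].

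Let $(s)_i$ be the falling factorial. The identity $(s)_{i+j}=(s)_i(s-i)_j$ and the Vandermonde determinant give
$$
\det\bigl((s)_{i+j}\bigr)_{0\le i,j\le l}=(-1)^{l(l+1)/2}\prod_{i=0}^l i!\,(s)_i .
$$
Thus $x^se^{-x}$ satisfies $\mathrm{HR}_k$ on $x>0$ when $s>k-1$. For an integer $s\ge0$, the same formula shows that the form
$$
\Theta_s=\bigl(1/(s-i-j)!\bigr)_{0\le i,j\le s}
$$
satisfies $\mathrm{HR}_k$ for all $k$. Here the $i$th basis vector has degree $i$, and the entries with $i+j>s$ are zero.

**Example 4.** For $s>0$, the function $g(x)=(1+\sum_ie^{x_i})^{-s}$ satisfies $\mathrm{HR}_k$ for all $k$. By Lemma 2, so does every Dirichlet density in log-ratio coordinates.

To see this, put $X(u)=(1,e^{x_1/2+u_1},\dots,e^{x_d/2+u_d})$. In an orthonormal basis beginning with $X(0)/|X(0)|$, write $X(u)=\lambda(u)(1,\theta(u))$. Then $\theta$ is a local diffeomorphism fixing $0$. With $\psi_\nu=\lambda^{-s}\theta^\nu$, the binomial series gives
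$$
g(x+u+v)=\langle X(u),X(v)\rangle^{-s}=\sum_\nu(-1)^{|\nu|}c_\nu\psi_\nu(u)\psi_\nu(v),\qquad c_\nu>0.
$$
The operators dual to the germs $\psi_\nu$ form an adapted orthogonal basis with the required signs.

We next restate Theorem 1 in these terms.

**Lemma 3.** *In the notation of Theorem 1, the form $B_V$ at $\beta$ satisfies $\mathrm{HR}_k$ on $D$ for all $k$.*

*Proof.* Let $p\in D_i^0$ and $q\in D_j^0$. Euler's identity gives
$$
B_V(\omega^ap,\omega^{a'}q)=\frac{\omega^{m-i-j}pq\bullet V}{(m-i-j-a-a')!}.
$$
If $i<j$, this vanishes because $m-i-j\ge m-2j+1$. Hence $B_V$ is an orthogonal sum over $i$. The $i$th summand is the tensor product of $\Theta_{m-2i}$ with a definite form of sign $(-1)^i$ placed in degree $i$. ∎

## 4 Signature of the Derivatives of the Probability Content

We write $B^J$ for the form $B_{g^J}$ on $A^J$, and put $B=B^\emptyset$. For $j\notin J$, we have
$$
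\frac{\partial}{\partial b_j}B^J(p,q)=B^J(p,\partial_jq)=B^{J\cup\{j\}}(p,q).\tag{5}
$$
The last form is zero if $J\cup\{j\}\notin\mathcal F$.

Fix $J\in\mathcal F$ and a point $y_0$ in the relative interior of $F_J$. Put $c_j=f_j(y_0)$, so that $c_j=0$ for $j\in J$ and $c_j>0$ otherwise. Let $a$ be the matrix with columns $a_j$, and consider the path
$$
b(t)=-a^\top y_0+tc\qquad(0<t\le1).\tag{6}
$$
Then $P(b(t))=y_0+t(P-y_0)$. We first treat small $t$.

**Lemma 4.** *Suppose that $w$ satisfies $\mathrm{HR}_k$ at $y_0$. Then $B^J$ satisfies $\mathrm{HR}_k$ at $b(t)$ for all sufficiently small $t>0$.*

*Proof.* Put $m=d-|J|$. Let $y$ vary near $y_0$. Let $\beta$ vary near $c$, in those coordinates that correspond to facets of $F_J$. By (1),
$$
G_t(\beta,y):=t^{-m}\sqrt{\det\alpha_J}\;g^J(-a^\top y+t\beta)=\int_{F_J(\beta)}w(y+tx)\,\mu(dx).
$$
As $t\to0$, this converges with all derivatives to $V(\beta)w(y)$, where $V$ is the volume polynomial of $F_J$.

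By Lemmas 2 and 3, the form of $V(\beta)w(y)$ on $(D\otimes\mathbf R[\partial_y])_{\le k}$ has an adapted orthogonal basis $(e_\nu)$ with squares $(-1)^{\deg e_\nu}$. Lift each $e_\nu$ to an operator of the same degree. The chain rule turns it into an element $u_\nu(t)\in A^J$ of degree at most $\deg e_\nu$. The Gram matrix of the $u_\nu(t)$ for $t^{-m}\sqrt{\det\alpha_J}\,B^J$ converges to $\operatorname{diag}((-1)^{\deg e_\nu})$.

In particular, the $u_\nu(t)$ are linearly independent for small $t$. By (2) and Theorem 1, the rings $A^J$ and $D\otimes\mathbf R[\partial_y]$ have the same Hilbert series. Hence the $u_\nu(t)$ form an adapted basis, and the openness of $\mathrm{HR}_k$ proves the lemma. ∎

**Theorem 5.** *Suppose that $w$ satisfies $\mathrm{HR}_k$ on $U$. For every simple polytope $P\subset U$ and every $J\in\mathcal F$, the form $B^J$ satisfies $\mathrm{HR}_k$ on $A^J$. In particular, $B$ is nondegenerate on $A_{\le k}$, with signature*
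$$
\Bigl(\sum_{i\le k,\ i\text{ even}}\dim A_i,\ \sum_{i\le k,\ i\text{ odd}}\dim A_i\Bigr).
$$
*For a nondegenerate normal density, this holds for every $k$.*

*Proof.* We use induction on $k$ and, for fixed $k$, on $\dim F_J$. The case $k=0$ follows from $w>0$ and (1). If $F_J$ is a vertex, then $A^J=\mathbf R[\partial_j:j\in J]$, and $g^J$ is a positive multiple of $w$ composed with a linear isomorphism. Lemma 2 settles this case.

Now let $k\ge1$ and $\dim F_J\ge1$. Write $B_t$ for $B^J$ along the path (6). By induction, $B_t$ satisfies $\mathrm{HR}_{k-1}$ for all $t$. Thus each $\bar p\in A^J_k$ is the leading part of a unique $k$-primitive element $p(t)$, which is smooth in $t$. Define a quadratic form on $A_k^J$ by
$$
\sigma_t(\bar p)=(-1)^kB_t(p(t),p(t)).
$$
By Lemma 4, it is positive definite for small $t$.

Suppose that $t_0\le1$ is the first time at which it is not positive definite. Then $\sigma_{t_0}$ is positive semidefinite and has a null vector $\bar p\neq0$. The element $p=p(t_0)$ is orthogonal both to the $k$-primitive space and to $A^J_{\le k-1}$. Hence it is orthogonal to all of $A^J_{\le k}$.

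Let $j\notin J$ and $J\cup\{j\}\in\mathcal F$. By (5), at $t_0$ we have
$$
B^{J\cup\{j\}}(p,q)=B_{t_0}(p,\partial_jq)=0\qquad(\deg q\le k-1).
$$
So the image of $p$ in $A^{J\cup\{j\}}$ is $k$-primitive. By induction, $(-1)^kB^{J\cup\{j\}}(p,p)\ge0$, with equality only if this image is zero.

The images cannot all be zero. Indeed, take a monomial occurring in $p$, with support $I$. The set $I\cup J$ lies in a member of $\mathcal F$ of size $d$, and this member contains some $j\notin J$. The monomial survives in $A^{J\cup\{j\}}$.

Since $p'(t)\in A^J_{\le k-1}$ is orthogonal to $p(t)$, equations (5) and (6) give
$$
\frac d{dt}\sigma_t(\bar p)\Big|_{t=t_0}=\sum_{j\notin J}c_j(-1)^kB^{J\cup\{j\}}(p,p)>0 .
$$
Thus $\sigma_t(\bar p)<0$ just before $t_0$, which is a contradiction. ∎

For instance, the normal probability content of a simple polytope satisfies the fourth-order inequality (3) for every nonzero symmetric $C$ supported on the pairs $\{i,j\}\in\mathcal F$, where $i=j$ is allowed.

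Apart from degenerate cases, the hypothesis on $w$ is necessary. Suppose that $B_w$ at $y_0$ is nondegenerate in each degree up to $k$, but violates $\mathrm{HR}_k$. Then the limit matrix in Lemma 4, with $J=\emptyset$, is diagonal and nonsingular, and it has an entry of the wrong sign. So the conclusion fails for small homothetic copies of $P$ around $y_0$. This applies to the log-concave function in Example 1.

The theorem gives a Brunn–Minkowski inequality in each degree. Let $\tau_k(b)$ be the absolute value of the determinant of $B$ in the monomial basis of $A_{\le k}$, so that $\tau_0=\varphi$.

**Proposition 6.** *If $w$ satisfies $\mathrm{HR}_{k+1}$ on $U$, then $\tau_k$ is strictly log-concave on the set of simple polytopes in $U$ with a given normal fan.*

*Proof.* Let $v=\sum v_j\partial_j\ne0$, and take a basis $(e)$ of $A_{\le k}$ as in Lemma 2. Let $\pi$ be the projection onto the $(k+1)$-primitive space along $A_{\le k}$. Denoting derivatives in the direction $v$ by primes, we have
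$$
(\log\tau_k)''=\operatorname{tr}\bigl(B^{-1}B''-(B^{-1}B')^2\bigr)=\sum_{\deg e=k}(-1)^kB(\pi(ve),\pi(ve)).
$$
Each term is nonpositive by Theorem 5. Some term is negative, since $v\partial_j^k\neq0$ in $A$ when $v_j\ne0$. ∎

## 5 Marginal Densities

Integration over a whole line requires control at infinity. For an operator $p$, let $\|p_i\|$ be the Euclidean norm of its coefficients of degree $i$.

For $k\ge1$, we call a smooth integrable function $w$ on $\mathbf R^d$ *tame of order $k$* if the following conditions hold:

- It satisfies $\mathrm{HR}_k$ everywhere.
- Each ratio $\partial^\nu w/w$ has at most polynomial growth.
- For some $c,N>0$, every $i$-primitive $p$ with $i\le k$ satisfies, at each point $x$,
$$
(-1)^iB_w(p,p)\ge c(1+|x|)^{-N}w(x)\|p_i\|^2 .\tag{7}
$$

A normal density is tame. By Lemma 2, so is its product with $e^\psi$, if $\psi$ and its derivatives are bounded and those of orders $2,\dots,2k$ are sufficiently small.

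**Theorem 7.** *Marginals and convolutions of tame functions of order $k$ are tame of order $k$. In particular, they satisfy $\mathrm{HR}_k$.*

*Proof.* Tensor products and invertible linear changes of variables preserve tameness. It therefore suffices to consider $g(x)=\int_{\mathbf R}w(x,y)\,dy$. As $w$ is log-concave and integrable, it is bounded by $Ce^{-\delta(|x|+|y|)}$ for some $C,\delta>0$. Hence we may differentiate under the integral sign.

Fix $x$. Write $W=W_y$ for $B_w$ at $(x,y)$, and write $\eta$ for the operator $\partial_y$. Let $1\le i\le k$, and let $p\in\mathbf R[\partial_x]$ be $i$-primitive for $B_g$. By nondegeneracy, there is a unique $u(y)\in\mathbf R[\partial_x,\eta]_{\le i-1}$ such that
$$
W_y(u(y),s)=-\int_{-\infty}^yW_t(p,s)\,dt\qquad(\deg s\le i-1).\tag{8}
$$
Let $u'$ be obtained by differentiating the coefficients of $u$. Differentiating (8) shows that
$$
q=p+\eta u+u'
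$$
is $i$-primitive for $W_y$. If $\deg s\le i-2$, then (8) applied to $\eta s$ gives $W(p+\eta u,s)=0$. Hence $u'$ is $(i-1)$-primitive. Expanding both sides, we also have
$$
\frac d{dy}W(2p+\eta u,u)=W(q,q)-W(u',u')-W(p,p).\tag{9}
$$

We check that $W(2p+\eta u,u)$ vanishes at both ends. The integral of $W_t(p,s)$ over $\mathbf R$ is zero for $\deg s\le i-1$. Indeed, $p$ is primitive, and multiples of $\eta$ give total derivatives. So the right side of (8) is a tail integral at either end. By log-concavity, it is at most $w(x,y)$ times a polynomial in $|y|$.

By (7), the Schur complements of $W/w$ have determinants bounded below in absolute value by a negative power of $1+|y|$. Cramer's rule then shows that $u(y)$ has polynomial growth, which proves the vanishing.

Integrating (9), we obtain
$$
(-1)^iB_g(p,p)=\int_{\mathbf R}\Bigl[(-1)^iW(q,q)+(-1)^{i-1}W(u',u')\Bigr]dy .
$$
Both terms are nonnegative. Since $p$ does not involve $\eta$, we have $\|q_i\|\ge\|p_i\|$. Therefore
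$$
(-1)^iB_g(p,p)\ge c\|p_i\|^2\int_{\mathbf R}(1+|x|+|y|)^{-N}w(x,y)\,dy.\tag{10}
$$
If $g$ satisfies $\mathrm{HR}_{i-1}$ and $p\ne0$, then $p_i\ne0$. Thus $\mathrm{HR}_k$ follows by induction on $i$.

Finally, the polynomial growth of $\nabla\log w$ gives $g(x)\ge\exp(-C(1+|x|)^M)$ for some $C,M$. Together with the upper bound for $w$, this shows that each absolute moment of the conditional density $w(x,\cdot)/g(x)$ has polynomial growth in $x$. Hence so does each $\partial^\nu g/g$. Jensen's inequality applied to (10) gives (7) for $g$. ∎

For $k=1$, the estimate (10) is of the type found by Brascamp and Lieb [3]. In one variable, the statement on convolutions corresponds to the composition formula for totally positive kernels [5].

## 6 Monotonicity under Inclusion

Throughout this section, $w$ satisfies $\mathrm{HR}_k$ on $U$. Let $q(0)$ denote the constant term of $q\in A$. By Theorem 5, there is a unique $\kappa\in A_{\le k}$ with $B(\kappa,q)=q(0)$ for all $q\in A_{\le k}$. We put
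$$
K_k(P)=\kappa(0)=\sum_e\frac{e(0)^2}{B(e,e)},\tag{11}
$$
where $e$ runs over an orthogonal basis of $A_{\le k}$. In the monomial basis, this is the entry of $B^{-1}$ indexed by the monomial $1$. It is unchanged by positive rescaling of the $f_j$, and it is continuous under small perturbations of $(a,b)$.

**Lemma 8.** *If simple polytopes $P\subset Q\subset U$ have the same normal fan, then $(-1)^kK_k(P)\ge(-1)^kK_k(Q)$.*

*Proof.* For $\deg q\le k-1$, we have $B^{\{j\}}(\kappa,q)=B(\kappa,\partial_jq)=0$. Thus $\kappa$ is $k$-primitive for $B^{\{j\}}$. Differentiating the inverse matrix and using Theorem 5, we get
$$
(-1)^k\frac{\partial K_k}{\partial b_j}=-(-1)^kB^{\{j\}}(\kappa,\kappa)\le0 .
$$
Every $b_j$ is nondecreasing along the segment from $P$ to $Q$. ∎

The next lemma allows the combinatorial type to change.

**Lemma 9.** *Let $\emptyset\ne S\in\mathcal F$, and put $P_\eta=P\cap\{\sum_{j\in S}f_j\ge\eta\}$. Then $K_k(P_\eta)\to K_k(P)$ as $\eta\downarrow0$.*

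*Proof.* Put $s=|S|$. The case $s=1$ follows from continuity, so let $s\ge2$. For small $\eta$, the polytope $P_\eta$ is simple, and its complex is the stellar subdivision of $\mathcal F$ at $S$. Counting monomials, we find that its face ring $\hat A$ has Hilbert series
$$
\operatorname{Hilb}\hat A=\operatorname{Hilb}A+(z+\dots+z^{s-1})\operatorname{Hilb}A^S.\tag{12}
$$
The pair $(b,\eta)$ is a system of linear coordinates for the positions of its facets. By (1), its content is
$$
\varphi(b)-\int_{y\in\mathbf R^S_{\ge0},\ \sum y_j\le\eta}g^S(b-y)\,dy=\varphi(b)-\frac{\eta^s}{s!}\,\Gamma(b,\eta),
$$
where $\Gamma$ is smooth and $\Gamma(b,0)=g^S(b)$.

Consider two families of operators. The first is the monomial basis of $A_{\le k}$. The second consists of the operators $\eta^{i-s/2}\partial_\eta^ie$, where $1\le i\le s-1$ and $e$ runs over the monomial basis of $A^S_{\le k-i}$. The power of $\eta$ is a scalar fixed at the point of evaluation.

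As $\eta\to0$, the Gram matrix of the first family tends to that of $B$. The pairings between the two families are $O(\eta^{s/2})$. Within the second family, the pairing of the members $(i,e)$ and $(j,e')$ tends to
$$
-\frac{B^S(e,e')}{(s-i-j)!}.
$$
This limit is the form $-\Theta_{s-2}\otimes B^S$ in degrees at most $k-1$. It is nondegenerate by Example 3, Theorem 5 and Lemma 2.

The two families are therefore linearly independent for small $\eta$. By (12), they form a basis of $\hat A_{\le k}$. The inverse Gram matrix converges to a block diagonal matrix, and the second family has zero constant terms. The assertion follows. ∎

**Theorem 10.** *Suppose that $w$ satisfies $\mathrm{HR}_k$ on $U$. For any simple $d$-dimensional polytopes $P\subset Q\subset U$,*
$$
(-1)^kK_k(P)\ge(-1)^kK_k(Q).
$$

*Proof.* For $d=1$ this is Lemma 8, so let $d\ge2$. By continuity, we may assume that $P\subset\operatorname{int}Q$, and that any $d$ vectors in the combined list of facet normals are independent.

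Use this combined list to write $P=P(b)$ and $Q=P(b')$. We can arrange that $b_j<b'_j$ for all $j$, and that the redundant inequalities are strict on the respective polytopes. Put $P_t=P((1-t)b+tb')$.

The condition that $d+1$ given hyperplanes have a common point is a linear equation involving exactly their $d+1$ constants. After a further perturbation, this happens at only finitely many times in $(0,1)$, for one set of hyperplanes each time, and at neither endpoint.

Call a system of inequalities *regular* if the active normals are independent at every point of its polytope. The normal fan of a regular system is locally constant when the constants vary. By Lemma 8, it remains to pass a time $t_0$ at which $d+1$ hyperplanes meet at a point $v\in P_{t_0}$.

After positive rescaling, the relation among their normals is $\sum_{S}a_j=\sum_Ta_j$, where $S$ and $T$ partition the $d+1$ indices. Both sets are nonempty, since $P_{t_0}$ has interior points. The quantity
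$$
\delta(t)=\sum_Sf_j-\sum_Tf_j
$$
does not depend on $x$, and it vanishes only at $t_0$. For $(t,\eta)$ near $(t_0,0)$ with $\eta>\max(0,\delta(t))$, put
$$
P_{t,\eta}=P_t\cap\Bigl\{\sum_Sf_j\ge\eta\Bigr\}=P_t\cap\Bigl\{\sum_Tf_j\ge\eta-\delta(t)\Bigr\}.
$$

We claim that these systems are regular. At each point of $P_{t,\eta}$, some index of $S$ and some index of $T$ are inactive. This proves regularity where the new inequality is inactive.

Since $P_{t_0}\cap\{\sum_Sf_j=0\}=\{v\}$, the new inequality is active only near $v$. There, all other active indices lie in $S\cup T$. The vector $\sum_Sa_j$ and the vectors left after deleting one index from each of $S$ and $T$ are independent. This proves the claim. The parameter region can be taken connected, so all the $P_{t,\eta}$ have the same normal fan.

Choose $t_-<t_0<t_+$ close to $t_0$, and let $\eta_\pm\downarrow\max(0,\delta(t_\pm))$. Then $P_{t_\pm,\eta_\pm}$ is a truncation of $P_{t_\pm}$ as in Lemma 9. It is taken along $S$ if $\delta(t_\pm)<0$, and along $T$ otherwise.

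As $P_{t_-}\subset\operatorname{int}P_{t_+}$, we eventually have $P_{t_-,\eta_-}\subset P_{t_+,\eta_+}$. We apply Lemma 8 to this pair and pass to the limit by Lemma 9. This gives $(-1)^kK_k(P_{t_-})\ge(-1)^kK_k(P_{t_+})$. ∎

**Example 5.** Since $K_0=1/\varphi$, the case $k=0$ is the monotonicity of measure. The case $k=1$ applies to every smooth density whose logarithm has negative definite Hessian.

Let $p(P)$ be the largest exponent for which $\varphi^p$ has negative semidefinite Hessian at $P$. This is a polytope version of the concavity power studied by Livshyts [9]. In the notation of Example 1, we have $1/p(P)=\nabla u^\top H^{-1}\nabla u$, so $K_1=(1-1/p(P))/\varphi$. Hence
$$
\frac{1/p(P)-1}{\int_Pw}\ \ge\ \frac{1/p(Q)-1}{\int_Qw}\qquad(P\subset Q).
$$
In particular, if the Hessian of the content is negative semidefinite at one simple polytope, then it is negative semidefinite at every larger one in $U$.

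## 7 The Normal Distribution

Let $w$ be the standard normal density on $\mathbf R^d$. In the monomial basis of $A_{\le k}$, with $1$ placed first, write
$$
B=\begin{pmatrix}\varphi&v_k^\top\\ v_k&M_k\end{pmatrix}.
$$
By the Pfaffian equations, the entries of $v_k$ and $M_k$ are explicit linear combinations of integrals over proper faces. We have $K_k=\det M_k/\det B$. When this is nonzero, the number $R_k=v_k^\top M_k^{-1}v_k$ is defined, and
$$
\varphi-R_k=1/K_k.\tag{13}
$$

Theorem 10 reduces the estimation of (13) to boxes. By (11) and Lemma 2, the series
$$
\sum_{k\ge0}(K_k-K_{k-1})z^k\qquad(K_{-1}=0)\tag{14}
$$
is multiplicative under products of polytopes. It is therefore enough to compute $K_k$ for intervals.

Let $\Phi$ be the standard normal distribution function, and put
$$
I_k(b)=\int_{-\infty}^b(b-x)^k\phi(x)\,dx,\qquad \varepsilon_k(r)=\frac{I_k(-r)}{\chi_k(r)}\quad(r>0).
$$
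The number $\varepsilon_k(r)$ is classical. It is the absolute error of the $k$th convergent of Laplace's continued fraction for $\Phi(-r)$; see [4] for that fraction.

**Lemma 11.** *For $0<r<L$ and $k\ge0$, we have*
$$
\frac1{K_k([r,L])}=(-1)^k\bigl(\varepsilon_k(r)-\varepsilon_k(L)\bigr),\qquad \frac1{K_k([-r,r])}=1-2(-1)^k\varepsilon_k(r),
$$
*and $0<\varepsilon_k(r)\le\bigl(e^{r\sqrt{4k+2}}-1\bigr)^{-1}$.*

*Proof.* Consider $[-b_1,b_2]$ with $b_1b_2\ne0$. Its content is $\Phi(b_1)+\Phi(b_2)-1$. The operator
$$
p=\frac{\chi_k(\partial_1+b_1)}{\chi_k(b_1)}+\frac{\chi_k(\partial_2+b_2)}{\chi_k(b_2)}-1
$$
has constant term $1$. By (4), it is orthogonal to all monomials of degrees $1,\dots,k$. Hence $1/K_k=p\bullet\varphi$.

Comparing powers of $t$ in
$$
e^{tb+t^2/2}\Phi(b+t)=\int_{-\infty}^be^{t(b-x)}\phi(x)\,dx
$$
gives $(\chi_k(\partial+b)\bullet\Phi)(b)=I_k(b)$. Thus
$$
\frac1{K_k}=\frac{I_k(b_1)}{\chi_k(b_1)}+\frac{I_k(b_2)}{\chi_k(b_2)}-1.
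$$
The two formulas follow from $\chi_k(b)=I_k(b)+(-1)^kI_k(-b)$.

For the estimate, put $\lambda=\sqrt{k+1/2}$ and $Y(b)=e^{b^2/4}I_k(b)$. The equation $I_k''+bI_k'=kI_k$ gives $Y''=(\lambda^2+b^2/4)Y$. So $e^{\lambda b}(Y'-\lambda Y)$ is nondecreasing, and it tends to $0$ as $b\to-\infty$. Hence $Y'\ge\lambda Y$, and $I_k(r)\ge e^{2\lambda r}I_k(-r)$. This proves the bound. ∎

**Theorem 12.** *Let $P\subset\mathbf R^d$ be a simple polytope with standard normal probability content $\varphi$.*

1. *Suppose that $r=\operatorname{dist}(0,P)>0$. Then $M_k$ is invertible for every $k\ge1$, and*
$$
0<(-1)^k(\varphi-R_k)\le\varepsilon_k(r)\le\frac1{e^{r\sqrt{4k+2}}-1}.
$$
*The bound $\varepsilon_k(r)$ is best possible in every dimension.*

2. *Suppose that $0\in\operatorname{int}P$. For all large $k$, the matrix $M_k$ is invertible and $(-1)^k(1+R_k-\varphi)\ge0$. Moreover, $1+R_k\to\varphi$.*

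*Proof.* In the first case, after a rotation, $P$ lies in $C_L=[r,L]\times[-L,L]^{d-1}$ for large $L$. By Lemma 11, the series (14) for $[-L,L]$ tends coefficientwise to $1$ as $L\to\infty$. Theorem 10 therefore gives
$$
(-1)^kK_k(P)\ge\lim_{L\to\infty}(-1)^kK_k(C_L)=1/\varepsilon_k(r).
$$
The inequalities follow from (13), and the boxes $C_L$ show that $\varepsilon_k(r)$ cannot be improved.

In the second case, choose a cube $C=[-\rho,\rho]^d\subset P$. Comparing $P$ with $C$ and with $[-L,L]^d$ as $L\to\infty$, we obtain
$$
0\le(-1)^k(K_k(P)-1)\le(-1)^k(K_k(C)-1).
$$
By Lemma 11, the series (14) for $[-\rho,\rho]$ converges absolutely at $z=1$, with sum $1$. The same is true of its $d$th power, so $K_k(C)\to1$. Hence $K_k(P)\to1$, and (13) gives the assertions. ∎

**Example 6.** For $P=[1,2]^2$, we have $\varphi\approx0.01847$. Lemma 11 and the product rule for (14) give the following values.

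| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $R_k$ | 0.02263 | 0.01714 | 0.01899 | 0.01824 |
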